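\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bD}{\mathbf D}
\newcommand{\bC}{\mathbf C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A second-moment proof of the Kesten--Stigum bound\\ in the non-uniform hypergraph stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}
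\maketitle

\begin{abstract}
We give a short proof of the theorem of Fernandez, Stephan and Zhu on the outliers and the bulk of the weighted non-backtracking matrix in the non-uniform hypergraph stochastic block model (HSBM). We construct an approximate resolvent from walks with at most one cycle. Its error is small in Frobenius norm, so a second moment suffices to control it. This replaces the high-trace method, the coupling with Galton--Watson hypertrees, and the perturbation theory of pseudo-eigenvectors.

The argument locates the outliers to within $n^{-1/2+\eps}$, confines the bulk with a polynomially small error, and also yields the eigenvector overlaps. The bulk radius we obtain is $\max(\sqrt\vartheta,\|w\|_\infty)$, where $\vartheta$ is the variance parameter and $w$ is the weight vector. The original statement has radius $\sqrt\vartheta$, and we show that it fails when $\|w\|_\infty>\sqrt\vartheta$. Our theorem therefore contains it in every case in which it holds.
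\end{abstract}

\tableofcontents

\section{Introduction}

In a sparse stochastic block model, the top eigenvectors of the adjacency matrix concentrate near vertices of high degree and miss the communities. Krzakala et al.\ \cite{KMM13} predicted that the non-backtracking matrix detects the communities down to the Kesten--Stigum (KS) threshold. Bordenave, Lelarge and Massouli\'e \cite{BLM18} proved this, and their theorem was later extended to weighted graphs \cite{SM22} and to uniform hypergraphs \cite{SZ24}.

Fernandez, Stephan and Zhu \cite{FSZ26} treated the non-uniform HSBM, in which several uniform layers share one community assignment and each layer has its own weight. Their main theorem says that the large eigenvalues of an $r\times r$ signal matrix reappear as outliers of the weighted non-backtracking matrix $B$, and that the remaining spectrum lies in an explicit disc. With suitable weights, this gives the detection threshold conjectured in \cite{CEH23}.

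These proofs follow a common plan. They expand a power $B^\ell$, with $\ell$ of order $\log n$, and bound the operator norm of each term by a trace of growing order. They then build pseudo-eigenvectors from a branching process and finish with a perturbation theorem. Each stage is long, which leads to the following question:

\begin{center}
\textit{Can the non-backtracking spectrum be located by second moments alone?}
\end{center}

We show that it can. A second moment naturally controls a Frobenius norm, which overestimates the operator norm of the leading term in the expansion of $B^\ell$ by a factor of about $\sqrt n$. We apply it to a different object, the \emph{error} of an approximate resolvent. Walks with $j$ independent cycles contribute about $n^{1-j}$ to a squared Frobenius norm. If the approximate resolvent includes all walks with at most one cycle, its error therefore has norm about $n^{-1/2}$.

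\subsection{Our contribution}
\begin{enumerate}
\item We prove the main theorem of \cite{FSZ26}, with sharper error terms (Theorem~\ref{thm:main}). The proof occupies Sections~\ref{sec:proof_main}--\ref{sec:proof_prop} and uses no result on random graphs or random matrices. Its only combinatorial input is a count of single walks that follow one of four patterns.
\item We derive the eigenvector overlaps of \cite{FSZ26} from the same construction and one further variance bound (Theorem~\ref{thm:overlap}).
\item We show that \cite[Theorem 1]{FSZ26} needs the hypothesis $\|w\|_\infty\le\sqrt\vartheta$ (Proposition~\ref{prop:sharp}). The hypothesis holds in both applications to the conjectures of \cite{CEH23}.
\end{enumerate}

\subsection{Related work}

\paragraph{Tangle-free expansions}
Tangles were introduced by Friedman \cite{Fri08}. Sums of centered edge variables over self-avoiding walks appear in \cite{Mas14}, and sums over walks with at most one cycle appear in \cite{BLM18,SM22,SZ24,FSZ26}. The matrices $\Delta^{(t)}$ of the latter papers are the closest relatives of our matrices $N_t$, and we borrow the observation that a graph with one cycle carries very few non-backtracking walks. We depart from these papers in three ways. A repeated hyperedge contributes its centered variable only once, we use walks of all lengths, and we never ask the random hypergraph to be tangle-free.

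\paragraph{Second-moment methods}
Second moments of walk polynomials give estimators at the KS threshold in \cite{MNS18,HS17}, without locating the spectrum of $B$. Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{BCG22} bound a spectral radius through the second moment of an analytic function, the characteristic polynomial, and their work suggested our approach. Coste \cite{Cos21} extended their method to sparse directed graphs. Mohanty and Rajaraman \cite{MR25} used the characteristic polynomial for undirected non-backtracking matrices and obtained the radius up to a constant factor. For regular graphs, the polynomial method \cite{CGTV24} is another alternative to tangle-free counting, and it has recently been applied to a degree-regular block model \cite{Reg26}.

\paragraph{Finite-rank perturbations}
The reduction of outliers to an $r\times r$ determinant in Section~\ref{sec:deduce} is standard; see \cite{BGN11,Tao13}. The matrix $\widehat B$ of Section~\ref{sec:nb} is a rewriting of the factorization behind the Ihara--Bass formula \cite{Bas92,FSZ26}.

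\paragraph*{Organization of the paper}
Section~\ref{sec:model} defines the model and the operators, and Section~\ref{sec:results} states the results. Section~\ref{sec:proof_main} deduces Theorem~\ref{thm:main} from Proposition~\ref{prop:main}. Section~\ref{sec:walks} counts walks, and Section~\ref{sec:proof_prop} proves the proposition. Theorem~\ref{thm:overlap} is proved in Section~\ref{sec:proof_overlap}. Appendix~\ref{app} contains the two remaining proofs, on which the theorems do not depend.

\section{Preliminaries}\label{sec:model}

\subsection{Model parameters and assumptions}

Let $V=[n]$, and let $\sigma:V\to[r]$ give type $i$ to a proportion $\pi_i>0$ of the vertices. Each layer $k\in[K]$ has a size $q^{(k)}\ge2$, a symmetric nonnegative tensor $p^{(k)}$ of order $q^{(k)}$ on $[r]$, and a weight $w^{(k)}\in\R$. We assume $w\neq0$. All these parameters are fixed as $n\to\infty$.

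\begin{definition}[Non-uniform HSBM]
Let $\cE_k$ be the set of $q^{(k)}$-subsets of $V$, and let $\cE$ be the disjoint union of the $\cE_k$. For $e\in\cE_k$, put
\[
q_e=q^{(k)},\qquad w_e=w^{(k)},\qquad p_e=p^{(k)}_{\sigma(e)}\Big/\binom{n}{q^{(k)}-1},
\]
where $\sigma(e)$ lists the types of the vertices of $e$. The hypergraph $G=(V,H)$ contains each $e\in\cE$ independently with probability $p_e$.
\end{definition}

Let $\Pi=\diag(\pi)$, and define
\[
\bD^{(k)}_{ij}=\sum_{\underline m\in[r]^{q^{(k)}-2}}p^{(k)}_{ij\underline m}\prod_{m\in\underline m}\pi_m,
\qquad \bQ^{(k)}=\bD^{(k)}\Pi .
\]

\begin{assumption}[Constant average degree]\label{ass:degree}
For each $k$, all rows of $\bQ^{(k)}$ have the same sum $d^{(k)}$.
\end{assumption}

A layer with $d^{(k)}=0$ is empty and can be discarded, so we take all $d^{(k)}>0$. For $a\in\R^K$, write $\bQ_a=\sum_k a^{(k)}(q^{(k)}-1)\bQ^{(k)}$ and let $d_a$ be its common row sum. Operations in the subscript are taken entrywise. The \emph{signal matrix} is
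\[
\bQ=\bQ_w=\bD\Pi,\qquad\text{where}\quad \bD=\sum_k w^{(k)}(q^{(k)}-1)\bD^{(k)}.
\]
Since $\bD$ is symmetric, $\bQ$ has real eigenvalues with $|\mu_1|\ge\dots\ge|\mu_r|$ and real eigenvectors $\phi_i$ with $\phi_i^\star\Pi\phi_j=\1\{i=j\}$. Moreover, $\bD=\sum_i\mu_i\phi_i\phi_i^\star$. We set
\[
\vartheta=\sum_k (w^{(k)})^2(q^{(k)}-1)d^{(k)},\qquad
\rho=\max\bigl(\sqrt\vartheta,\|w\|_\infty\bigr),\qquad
r_0=\#\{i:|\mu_i|>\rho\}.
\]
For $\phi\in\C^r$, let $\tilde\phi\in\C^V$ be the vector $\tilde\phi(x)=\phi(\sigma(x))$.

We use three estimates on the $p_e$:
\begin{align}
\sum_{e\supseteq U}p_e&=O(n^{-j}) &&\text{for } U\subseteq V,\ |U|=j+1,\ j\in\{0,1,2\},\label{eq:p1}\\
\sum_{e\in\cE_k:\ x,y\in e}p_e&=\frac{q^{(k)}-1}{n}\,\bD^{(k)}_{\sigma(x)\sigma(y)}+O(n^{-2}) &&\text{for } x\ne y,\label{eq:p2}\\
\sum_{e\ni x}(q_e-1)w_e^2p_e&=\vartheta+O(n^{-1}) &&\text{for } x\in V.\label{eq:p3}
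\end{align}
The first two follow by summing over the other vertices of $e$. The third follows by summing \eqref{eq:p2} over $y$ and using Assumption~\ref{ass:degree}. In particular, $p_e=O(1/n)$.

\subsection{Non-backtracking operators}\label{sec:nb}

Let $\vec\cE$ be the set of \emph{oriented hyperedges} $x\to e$, where $x\in e\in\cE$. Let $\vec H$ consist of those with $e\in H$.

\begin{definition}[Non-backtracking matrix]
The matrix $B$ is indexed by $\vec H$ and has entries
\[
B_{(x\to e),(y\to f)}=w_f\,\1\{y\in e\setminus\{x\},\ f\ne e\}.
\]
\end{definition}

\begin{definition}[Walks]
A \emph{step} is a triple $(x,e,y)$, where $e\in\cE$ and $x,y$ are distinct vertices of $e$. A \emph{walk} of length $t\ge1$ is a sequence $\gamma=(x_0,e_1,x_1,\dots,e_t,x_t)$ of consecutive steps with $e_s\ne e_{s+1}$. Its weight is $w(\gamma)=\prod_{s=1}^tw_{e_s}$, and $T(\gamma)=\{e_1,\dots,e_t\}$ is its set of distinct hyperedges.
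\end{definition}

It is convenient to replace $B$ by a matrix on the deterministic index set $V\sqcup\vec\cE$. Write $\delta_x$ and $\delta_{x\to e}$ for the coordinate vectors, and put
\[
a_{x,e}=\delta_x+\delta_{x\to e},\qquad b_{x,e}=\delta_x-\delta_{x\to e},\qquad
L_\gamma=w(\gamma)\,a_{x_0,e_1}b_{x_t,e_t}^\star .
\]
Then $b_{x,e}^\star a_{y,f}=\1\{x=y,\ e\ne f\}$, and hence
\begin{equation}\label{eq:concat}
L_\gamma L_{\gamma'}=\begin{cases}L_{\gamma\gamma'}&\text{if the concatenation $\gamma\gamma'$ is a walk},\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Summing over all steps, define
\[
\widehat B=\sum_{(x,e,y)}\1\{e\in H\}\,L_{(x,e,y)} .
\]
Let $X$ have columns $w_ea_{x,e}$, and let $X'$ have rows $\sum_{y\in e\setminus\{x\}}b_{y,e}^\star$, both indexed by $(x\to e)\in\vec H$. Then
\begin{equation}\label{eq:factor}
\widehat B=XX',\qquad B=X'X,\qquad\text{and so}\qquad \det(I-zB)=\det(I-z\widehat B).
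\end{equation}

\section{Main results}\label{sec:results}

\subsection{Spectrum of the non-backtracking matrix}

\begin{theorem}[Spectrum of $B$]\label{thm:main}
Fix $0<\eps<1/30$. For large $n$, with probability at least $1-n^{-\eps}$, the eigenvalues of $B$ can be listed, with algebraic multiplicity, so that:
\begin{enumerate}
\item (Outliers) $\lambda_i(B)=\mu_i+O(n^{-1/2+2\eps})$ for $i\in[r_0]$;
\item (Bulk spectrum) $|\lambda_i(B)|\le\rho\,(1+n^{-1/30})$ for $i>r_0$.
\end{enumerate}
\end{theorem}

If $\|w\|_\infty\le\sqrt\vartheta$, then $\rho=\sqrt\vartheta$ and we recover \cite[Theorem 1]{FSZ26}, where the two errors are $O(n^{-c})$ and $o(1)$. If $\|w\|_\infty>\sqrt\vartheta$, the bulk bound $\sqrt\vartheta+o(1)$ stated there is false, for the following reason.

\begin{proposition}[Eigenvalues from short cycles]\label{prop:sharp}
For large $n$, with probability bounded away from zero, $B$ has more than $r$ eigenvalues of modulus $\|w\|_\infty$.
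\end{proposition}

\subsection{Eigenvector overlap}

As in \cite{FSZ26}, the \emph{aggregated vector} of an eigenvector $v$ of $B$ is
\[
y(x)=\sum_{e\in H:\ x\in e}w_e\,v(x\to e),\qquad x\in V.
\]
That paper computes $y$ from a reduced matrix. We state its Theorem~2 directly in terms of $B$.

\begin{theorem}[Eigenvector overlaps]\label{thm:overlap}
There is $c>0$ such that, for large $n$, the following holds with probability at least $1-n^{-c}$. Let $i\in[r_0]$, let $\tau_i=\vartheta/\mu_i^2$, and let $y$ be the aggregated vector of any eigenvector for $\lambda_i(B)$. Then $y\ne0$, and:
\begin{enumerate}
\item (Overlap) There is $\phi\in\C^r$ with $\bQ\phi=\mu_i\phi$ and $\phi^\star\Pi\phi=1$ such that
\[
\frac{\langle\tilde\phi,y\rangle}{\|\tilde\phi\|\,\|y\|}=\Gamma^{-1/2}+O(n^{-c}),
\qquad \Gamma=\frac{1+\tau_i\,\phi^\star\Pi\bQ_{(q-2)w^2/\vartheta}\,\phi}{1-\tau_i}.
\]
\item (Orthogonality to $\1$) If $\mu_i\ne d_w$, then $|\langle\1,y\rangle|=O(n^{-c})\sqrt n\,\|y\|$.
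\end{enumerate}
\end{theorem}

The randomized rounding of \cite{SZ24,FSZ26} turns this overlap into a partition.

\begin{corollary}[Weak reconstruction]\label{cor:weak}
Suppose that all $\pi_j=1/r$, and that $\mu_i\ne d_w$ is a simple eigenvalue of $\bQ$ with $i\in[r_0]$. Take $y$ real with $\|y\|^2=n$, and let $\Lambda=r\sqrt\Gamma$. Independently for each $x$, assign label $1$ with probability $\frac12+\frac{y(x)}{2\Lambda}\1\{|y(x)|\le\Lambda\}$, and label $2$ otherwise. With probability $1-O(n^{-c})$, after a permutation of the labels, the fraction of correctly labelled vertices is at least $\frac1r+\frac1{2r^2\Gamma}-O(n^{-c})$.
\end{corollary}

\subsection{Discussion}

\paragraph{The bulk radius}
The assumptions of \cite{FSZ26} allow $\|w\|_\infty>\sqrt\vartheta$. For example, two graph layers with $(d^{(k)},w^{(k)})$ equal to $(0.1,1)$ and $(2,0.1)$ have $\vartheta=0.12$. The missing hypothesis enters in \cite[Section 5.1]{FSZ26} through the inequality $\sum_k(q^{(k)}-1)d^{(k)}|w^{(k)}|^s\le\vartheta^{s/2}$, which holds for all $s\ge2$ exactly when $\|w\|_\infty\le\sqrt\vartheta$. For weighted graphs, the radius $\rho$ already appears in \cite{SM22}.

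The two thresholds of \cite{CEH23} are unaffected. Unit weights have $\vartheta=d_{\1}$, which \cite{FSZ26} assumes to exceed $1$. The optimal two-block weights $w^{(k)}=\lambda_2(\bQ^{(k)})/d^{(k)}$ have $\|w\|_\infty\le1$, and for them the KS condition is $\vartheta>1$.

\paragraph{Scope}
Our parameters are fixed, as in the model and proofs of \cite{FSZ26}. We do not pursue the remark made there about polylogarithmic growth. Corollary~\ref{cor:weak} only illustrates the passage to weak recovery and is not a restatement of \cite[Theorem 3]{FSZ26}, which gives the advantage as $1/(8r\Gamma)$.

\paragraph*{Notation}
Constants in $O(\cdot)$ and $\lesssim$ depend only on the model and on $\eps$, and never on the length of a walk. We always take $n$ large. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle u,v\rangle=u^\star v$. The \emph{Schur test} says that $\|A\|^2$ is at most the largest absolute row sum of $A$ times its largest absolute column sum.

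\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof_main}

Rescaling $w$ rescales $B$, the $\mu_i$ and $\rho$ by the same factor. From now on we assume $\rho=1$, so that $|w_e|\le1$ and $\vartheta\le1$. Fix $\nu=1+C/n$, with $C>0$ so large that the left side of \eqref{eq:p3} is at most $\nu^2$.

\subsection{Approximate powers}

Let $\Phi$ be the matrix with orthonormal columns $\tilde\phi_1/\sqrt n,\dots,\tilde\phi_r/\sqrt n$, extended by zero on $\vec\cE$. Let $\Sigma=\diag(\mu_1,\dots,\mu_r)$. We split $\widehat B$ into signal and noise:
\[
\widehat B=M+N,\qquad M=\Phi\Sigma\Phi^\star .
\]
Thus $M_{xy}=\bD_{\sigma(x)\sigma(y)}/n$ for $x,y\in V$, and all other entries of $M$ vanish. If $P_H$ is the coordinate projection onto $V\sqcup\vec H$, then $N=P_HNP_H$.

The \emph{factor graph} of a walk $\gamma$ is the connected bipartite graph that joins each $e\in T(\gamma)$ to all the vertices in $e$. Let $g(\gamma)$ be its number of independent cycles, that is, its number of edges minus its number of nodes plus one. For $e\in\cE$ and $T\subseteq\cE$, put
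\[
\xi_e=\1\{e\in H\}-p_e,\qquad \xi_T=\prod_{e\in T}\xi_e,\qquad p_T=\prod_{e\in T}p_e .
\]
Our substitutes for the powers $N^t$ are $N_0=I$ and
\begin{equation}\label{eq:Nt}
N_t=\sum_{\substack{\gamma\text{ of length }t\\ g(\gamma)\le1}}\xi_{T(\gamma)}L_\gamma\qquad(t\ge1).
\end{equation}
The error made in one multiplication is $E_t=(N_{t-1}N-N_t)P_H$.

\begin{proposition}\label{prop:main}
Fix $0<\eps<1/30$, and let $h_t=n^\eps t^5\nu^t$. With probability at least $1-n^{-\eps}$, for all $t\ge1$,
\[
\|N_t\|\le n^{1/2}h_t,\qquad \|N_t\Phi\|\le h_t,\qquad
\|\Phi^\star N_t\Phi\|\le n^{-1/2}h_t,\qquad \|E_t\|\le n^{-1/2}h_t .
\]
\end{proposition}

We prove this in Section~\ref{sec:proof_prop}. On this event, the rest of the argument is deterministic.

\subsection{From approximate powers to eigenvalues}\label{sec:deduce}

\textbf{The resolvent of $N$.} Let $|z|\le(1+n^{-1/30})^{-1}$, so that $1-\nu|z|\ge\frac12n^{-1/30}$. The series $F(z)=\sum_{t\ge0}z^tN_t$ and $E(z)=\sum_{t\ge1}z^tE_t$ converge, and the definition of $E_t$ gives
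\begin{equation}\label{eq:parametrix}
F(z)(I-zN)P_H=P_H-E(z).
\end{equation}
We have $\sum_t|z|^th_t\lesssim n^\eps(1-\nu|z|)^{-6}$. In particular, $\|E(z)\|\le1/2$.

Suppose that $u=zNu$. Then $u=P_Hu$, so \eqref{eq:parametrix} gives $u=E(z)u$, and hence $u=0$. Therefore $R(z)=(I-zN)^{-1}$ exists. From $R\Phi=\Phi+zNR\Phi$ we get $P_HR\Phi=R\Phi$. Multiplying \eqref{eq:parametrix} on the right by $R\Phi$ now gives $F\Phi=(I-E)R\Phi$, so $\|R\Phi-F\Phi\|\le2\|E\|\,\|F\Phi\|$. By Proposition~\ref{prop:main},
\begin{equation}\label{eq:resolvent}
\|R(z)\Phi-F(z)\Phi\|+\|\Phi^\star R(z)\Phi-I_r\|\lesssim\eta(z):=\frac{n^{2\eps-1/2}}{(1-\nu|z|)^{12}} .
\end{equation}
Throughout the disc, $\eta(z)\lesssim n^{2\eps-1/10}=o(n^{-1/30})$.

\textbf{The outliers.} Write $Z(z)=\Phi^\star R(z)\Phi-I_r$, and define
\[
f_s(z)=\det\bigl(I_r-z\Sigma-sz\Sigma Z(z)\bigr),\qquad s\in[0,1].
\]
By \eqref{eq:factor},
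\[
\det(I-zB)=\det(I-zN)\det\bigl(I-zR(z)\Phi\Sigma\Phi^\star\bigr)=\det(I-zN)\,f_1(z).
\]
Hence the eigenvalues of $B$ of modulus at least $1+n^{-1/30}$ are the inverses of the zeros of $f_1$ in the disc, with multiplicity.

If $f_s(z)=0$, then $z\neq0$ and $\min_i|1-z\mu_i|\le|z|\,\|\Sigma\|\,\|Z(z)\|$. Thus $|z^{-1}-\mu_i|\lesssim\eta(z)$ for some $i$. Since $|z^{-1}|\ge1+n^{-1/30}$ and $\eta(z)=o(n^{-1/30})$, we must have $|\mu_i|>1$, that is, $i\le r_0$. But then $|z|$ is bounded away from $1$, and the bound improves to
\[
|z^{-1}-\mu_i|\lesssim n^{2\eps-1/2}.
\]
In particular, no $f_s$ vanishes on a small fixed circle around $1/\mu_i$, for any $i\le r_0$. By the argument principle, $f_1$ has as many zeros inside this circle as $f_0(z)=\prod_j(1-z\mu_j)$. This proves Theorem~\ref{thm:main}. \qed

\section{Counting walks}\label{sec:walks}

Let $\gamma^-$ be the walk $\gamma$ without its last step. If $\gamma$ has length one, set $T(\gamma^-)=\emptyset$ and $g(\gamma^-)=0$. Let $\cW_t$ be the set of walks of length $t$ with $g(\gamma^-)\le1$. It contains all the walks in \eqref{eq:Nt}.

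Step $s$ of a walk is \emph{old} if $e_s\in\{e_1,\dots,e_{s-1}\}$. An old step leaves $g$ unchanged. Any other step raises $g$ by
\[
\bigl|e_s\cap(\{x_0\}\cup e_1\cup\dots\cup e_{s-1})\bigr|-1 .
\]
We call such a step \emph{free} if this number is zero, and \emph{closing} otherwise.

\begin{lemma}\label{lem:count}
For all $t\ge1$:
\begin{enumerate}
\item[(i)] for each $T\subseteq\cE$, there are $O(t^2)$ walks $\gamma\in\cW_t$ with $T(\gamma)=T$;
\item[(ii)] for $j\in\{0,1,2\}$,
\[
\sum_{\gamma\in\cW_t:\ g(\gamma)\ge j}w(\gamma)^2p_{T(\gamma)}\lesssim t^5\nu^{2t}n^{1-j}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A graph with at most one cycle has at most three non-backtracking walks with given endpoints and length. Indeed, a walk that uses no edge of the cycle is the unique path between its endpoints in a forest. Any other walk goes directly to the cycle, follows it in one of two directions, and then goes directly to its endpoint, because it cannot return to the cycle after leaving it. We apply this fact to factor graphs, in which our walks are non-backtracking.

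(i) We may assume $|T|\le t$. There are $O(t)$ choices for $x_0$ and $O(t)$ for the last step. The set $T(\gamma^-)$ is then $T$ or $T\setminus\{e_t\}$, and each case leaves at most three choices for $\gamma^-$.

(ii) Give an old step through $e$ the cost $w_e^2\le1$, and any other step through $e$ the cost $w_e^2p_e$. The product of the costs along $\gamma$ is $w(\gamma)^2p_{T(\gamma)}$. Given the earlier steps, the total cost of all choices is:
\begin{itemize}
\item at most $\nu^2$ for a free step, by \eqref{eq:p3};
\item $O(t/n)$ for a closing step, and $O(t^2/n^2)$ for one that raises $g$ by at least two, by \eqref{eq:p1};
\item $O(t)$ for a run of old steps of given length made while $g\le1$, since its endpoint determines it up to three choices.
\end{itemize}
The first step is free. After a free step, the current vertex lies in no earlier hyperedge except the one just used, so the next step is not old. Write $\mathsf F,\mathsf C,\mathsf O$ for free, closing and old steps. Every $\gamma\in\cW_t$ then has one of four patterns:
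\[
\begin{array}{c|c|c}
\text{pattern}&g(\gamma)&\text{total cost given }x_0\\ \hline
\mathsf F^t&0&O(\nu^{2t})\\
\mathsf F^a\,\mathsf C\,\mathsf O^b\,\mathsf F^c&1&O(\nu^{2t}\,t^4/n)\\
\mathsf F^{t-1}\,\mathsf C&\ge2&O(\nu^{2t}\,t^2/n^2)\\
\mathsf F^a\,\mathsf C\,\mathsf O^b\,\mathsf F^c\,\mathsf C&\ge2&O(\nu^{2t}\,t^5/n^2)
\end{array}
\]
Here $b$ and $c$ may be zero, and the last column includes the $O(t^2)$ choices of $(a,b,c)$. Summing over the $n$ choices of $x_0$ gives (ii).
\end{proof}

By independence, the monomials $\xi_T$ are orthogonal:
\begin{equation}\label{eq:orth}
\E\,\xi_S\xi_T=0\quad\text{if } S\ne T,\qquad \E\,\xi_T^2=\prod_{e\in T}p_e(1-p_e)\le p_T .
\end{equation}

\begin{lemma}\label{lem:parseval}
Let $j\in\{0,1,2\}$, and let $\mathcal A\subseteq\cW_t$ be a deterministic set of walks with $g\ge j$. Let $C_\gamma$ be deterministic matrices of a common size with $\|C_\gamma\|_F\le\theta\,|w(\gamma)|$. Then
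\[
\E\Bigl\|\sum_{\gamma\in\mathcal A}\xi_{T(\gamma)}C_\gamma\Bigr\|_F^2\lesssim\theta^2\,t^7\nu^{2t}n^{1-j}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:orth}, the left side is at most $\sum_Tp_T\|\sum_{\gamma\in\mathcal A:\,T(\gamma)=T}C_\gamma\|_F^2$. By Cauchy--Schwarz and Lemma~\ref{lem:count}(i), this is $O(\theta^2t^2)\sum_{\gamma\in\mathcal A}w(\gamma)^2p_{T(\gamma)}$. Now apply Lemma~\ref{lem:count}(ii).
\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{sec:proof_prop}

We have $\|L_\gamma\|_F=2|w(\gamma)|$, and each row of $\Phi$ has norm $O(n^{-1/2})$. Lemma~\ref{lem:parseval} with $j=0$ therefore gives
\begin{equation}\label{eq:three}
\E\|N_t\|_F^2\lesssim t^7\nu^{2t}n,\qquad
\E\|N_t\Phi\|_F^2\lesssim t^7\nu^{2t},\qquad
\E\|\Phi^\star N_t\Phi\|_F^2\lesssim t^7\nu^{2t}/n .
\end{equation}
It remains to estimate $E_t$. Since $N_1=\widehat B-\E\widehat B$, we have $N=N_1+\Delta-\Delta'$, where
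\[
\Delta=\sum_{(x,e,y)}p_ew_e\,a_{x,e}\delta_y^\star-M,\qquad
\Delta'=\sum_{(x,e,y)}p_ew_e\,a_{x,e}\delta_{y\to e}^\star .
\]
Hence
\begin{equation}\label{eq:split}
\|E_t\|\le\|N_{t-1}N_1-N_t\|+\|N_{t-1}\Delta\|+\|N_{t-1}\|\,\|\Delta'P_H\| .
\end{equation}

\subsection{Extending a walk by one step}

The first term of \eqref{eq:split} vanishes for $t=1$. For $t\ge2$, \eqref{eq:concat} gives
\[
N_{t-1}N_1=\sum_{\gamma\in\cW_t}\xi_{T(\gamma^-)}\,\xi_{e_t}L_\gamma .
\]
Let $\cO_t\subseteq\cW_t$ be the set of walks whose last step is old. These walks have $g=1$. For all other walks, $\xi_{T(\gamma^-)}\xi_{e_t}=\xi_{T(\gamma)}$. On $\cO_t$ we use $\xi_e^2=(1-2p_e)\xi_e+p_e(1-p_e)$, and obtain
\begin{align*}
N_{t-1}N_1-N_t={}&\sum_{\gamma\in\cW_t:\ g(\gamma)\ge2}\xi_{T(\gamma)}L_\gamma
-\sum_{\gamma\in\cO_t}2p_{e_t}\,\xi_{T(\gamma)}L_\gamma\\
&+\sum_{\gamma\in\cO_t}p_{e_t}(1-p_{e_t})\,\xi_{T(\gamma)\setminus\{e_t\}}L_\gamma .
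\end{align*}
Apply Lemma~\ref{lem:parseval} to the first sum with $j=2$ and $\theta=2$, and to the second with $j=0$ and $\theta=O(1/n)$. Both have mean squared Frobenius norm $O(t^7\nu^{2t}/n)$.

In the third sum, group the walks according to the pair $(S,y)=(T(\gamma)\setminus\{e_t\},\,x_t)$. Groups with different $S$ are orthogonal by \eqref{eq:orth}. Groups with different $y$ are orthogonal because they occupy disjoint sets of columns. Within a group, $e_t$ contains $y$ and a second vertex $x_{t-1}$, which lies in $e_{t-1}\in S$ and so has $O(t)$ possible values. By \eqref{eq:p1} and Lemma~\ref{lem:count}(i), the sum of $p_{e_t}$ over the walks of a group is $O(t^3/n)$. By Cauchy--Schwarz and Lemma~\ref{lem:count}(ii) with $j=1$, the mean squared Frobenius norm of the third sum is at most
\[
\sum_{(S,y)}p_S\Bigl(\sum_{\gamma\text{ in group }(S,y)}2p_{e_t}|w(\gamma)|\Bigr)^2
\lesssim\frac{t^3}{n}\sum_{\gamma\in\cO_t}w(\gamma)^2p_{T(\gamma)}
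\lesssim\frac{t^8\nu^{2t}}{n}.
\]

\subsection{The centering terms}

The row vector $b_{x,e}^\star\Delta$ is supported on $V$. Its entry at $y$ is
\[
\1\{y\ne x\}\sum_{f\ne e:\ x,y\in f}p_fw_f-\frac1n\bD_{\sigma(x)\sigma(y)} .
\]
By \eqref{eq:p2}, this is $O(n^{-2})$ if $y\notin e$, and $O(1/n)$ if $y\in e$. Thus $\|L_\gamma\Delta\|_F\lesssim|w(\gamma)|/n$. For $t\ge2$, Lemma~\ref{lem:parseval} with $j=0$ gives
\[
\E\|N_{t-1}\Delta\|^2\lesssim t^7\nu^{2t}/n .
\]
The same bound holds for $t=1$ by the Schur test, since $\Delta$ has absolute row sums $O(1/n)$ and absolute column sums $O(1)$.

Let $\mathcal D$ be the event that all degrees in $G$ are less than $m=\lceil\log n\rceil$. By \eqref{eq:p1} and a union bound, it fails with probability at most $n\,O(1)^m/m!=O(1/n)$. On $\mathcal D$, the matrix $\Delta'P_H$ has absolute row sums $O(\log n/n)$ and absolute column sums $O(1/n)$. Hence $\|\Delta'P_H\|^2\lesssim n^{-2}\log n$ on $\mathcal D$.

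\subsection{Conclusion}

Inserting these estimates and the first bound of \eqref{eq:three} into \eqref{eq:split}, we get
\[
\E\bigl[\|E_t\|^2\,\1_{\mathcal D}\bigr]\lesssim t^8\nu^{2t}\,\frac{\log n}{n}.
\]
Together with \eqref{eq:three} and Markov's inequality, this shows that the probability that $\mathcal D$ holds and one of the four bounds fails at a given $t$ is $O(t^{-2}n^{-2\eps}\log n)$. Summing over $t\ge1$, the total failure probability is $O(n^{-2\eps}\log n)$, which is at most $n^{-\eps}$. This proves Proposition~\ref{prop:main} and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:overlap}}\label{sec:proof_overlap}

\subsection{A Gram matrix}

Call a walk a \emph{path} if $g=0$, that is, if all its steps are free. The reversal of a path is a path, and each vertex lies in at most two hyperedges of a path. Let $P_V$ be the coordinate projection onto $V$. Put $Y_0=\Phi$ and
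\[
Y_t=\sum_{\text{paths }\gamma\text{ of length }t}\xi_{T(\gamma)}\,P_VL_\gamma\Phi\qquad(t\ge1).
\]
Define $r\times r$ matrices by $\bC_{ij}=\phi_i^\star\Pi\bQ_{(q-2)w^2/\vartheta}\,\phi_j$, by $\bC^{(0)}=I_r$, and by $\bC^{(t)}=\vartheta^t(I_r+\bC)$ for $t\ge1$.

\begin{lemma}\label{lem:gram}
Let $\ell=\lfloor\kappa\log n\rfloor$, where $\kappa>0$ is a small constant depending only on the model. With probability $1-O(n^{-1/5})$, for all $0\le s,t\le\ell$,
\[
\|P_VN_t\Phi-Y_t\|\le n^{-1/4},\qquad \|Y_s^\star Y_t-\1\{s=t\}\bC^{(t)}\|\le n^{-1/4}.
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:parseval}, with $j=1$ and $\theta=O(n^{-1/2})$, and Markov's inequality. For the second we estimate means and variances.

\textbf{Means.} We have $Y_0^\star Y_0=I_r$, and $\E Y_s^\star Y_t=0$ for $s\ne t$ by \eqref{eq:orth}. Two paths with the same starting vertex and the same hyperedges differ at most in their last vertex. So, for $t\ge1$,
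\[
\E(Y_t^\star Y_t)_{ij}=\frac1n\sum_{\text{paths }\gamma}w(\gamma)^2\,\E\xi_{T(\gamma)}^2\;\tilde\phi_i(x_t)\sum_{y\in e_t\setminus\{x_{t-1}\}}\tilde\phi_j(y).
\]
Fix the last step and build the path backwards. By \eqref{eq:p3} and \eqref{eq:p1}, each of the other $t-1$ steps contributes a factor $\vartheta+O(t/n)$. Up to $O(1/n)$, the sum over the last step is
\[
\frac1n\sum_ew_e^2p_e\Bigl[(q_e-1)\sum_{y\in e}\tilde\phi_i(y)\tilde\phi_j(y)+(q_e-2)\sum_{\substack{y,y'\in e\\ y\ne y'}}\tilde\phi_i(y')\tilde\phi_j(y)\Bigr].
\]
By \eqref{eq:p3} and \eqref{eq:p2}, this equals $\vartheta(I_r+\bC)_{ij}+O(1/n)$. Hence $\E Y_t^\star Y_t=\bC^{(t)}+O(\ell^2/n)$.

\textbf{Variances.} An entry of $Y_s^\star Y_t$ is a sum of terms $\xi_{T(\gamma_1)}\xi_{T(\gamma_2)}$ with deterministic coefficients $O(1/n)$. The sum is over pairs of paths with a common starting vertex, where a path of length zero is a vertex. The terms of two pairs $(\gamma_1,\gamma_2)$ and $(\gamma_3,\gamma_4)$ are independent unless the pairs share a hyperedge. Since $|\E\xi_e^m|\le p_e$ for all $m\ge1$, their covariance is at most $2p_{T(\gamma_1)\cup\dots\cup T(\gamma_4)}$ in absolute value.

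We sum this bound over the quadruples in which $\gamma_3$ uses a hyperedge of the first pair. The case of $\gamma_4$ is the same. Choose the start of $\gamma_1$ in $n$ ways, and trace $\gamma_1$ and $\gamma_2$. Choose a vertex visited by $\gamma_3$ in the shared hyperedge, and its position along $\gamma_3$, in $O(\ell^2)$ ways. Trace $\gamma_3$ in both directions from there, and then trace $\gamma_4$. At each step we either reuse one of at most eight hyperedges already traced through the current vertex, or take a new hyperedge $e$ and pay $p_e$. By \eqref{eq:p1}, each step contributes at most a constant $C_1\geq1$. The variance is therefore $O(\ell^2C_1^{4\ell}/n)$, which is $O(n^{-3/4})$ for small $\kappa$. Chebyshev's inequality and a union bound finish the proof.
\end{proof}

\subsection{The eigenvectors}

We work on the events of Proposition~\ref{prop:main} and Lemma~\ref{lem:gram}, with $\eps$ chosen below. Let $v$ be an eigenvector of $B$ for $\lambda=\lambda_i(B)$, where $i\le r_0$. Put $z=1/\lambda$ and $u=Xv$. By \eqref{eq:factor}, $X'u=\lambda v\ne0$ and $\widehat Bu=\lambda u$. The vector $P_Vu$ is the aggregated vector $y$.

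The eigenvalue equation reads $(I-zN)u=zMu$, or equivalently
\[
u=R(z)\Phi\,(z\Sigma\alpha),\qquad \alpha:=\Phi^\star u=\Phi^\star y .
\]
Thus $\alpha\ne0$. We scale $v$ so that $\|\alpha\|=1$, which gives $\|y\|\ge1$. Applying $\Phi^\star$ and using \eqref{eq:resolvent}, we get $\alpha=z\Sigma\alpha+O(n^{2\eps-1/2})$. Since $1-z\mu_j$ is bounded away from zero when $\mu_j\ne\mu_i$, both $\alpha$ and $z\Sigma\alpha$ lie within $O(n^{2\eps-1/2})$ of a unit vector $\beta$ supported on $\{j:\mu_j=\mu_i\}$. By \eqref{eq:resolvent} and the bound $\|F(z)\Phi\|\lesssim n^\eps$,
\[
y=\sum_{t\ge0}z^tP_VN_t\Phi\beta+O(n^{3\eps-1/2}).
\]
By Proposition~\ref{prop:main}, the terms with $t>\ell$ contribute $O(n^{\eps-c_1})$, where $c_1>0$ depends only on $\kappa$ and $\mu_{r_0}$. Choose $\eps<\min(c_1,1/30)$. For some $c>0$, Lemma~\ref{lem:gram} then gives
\[
\|y\|^2=\sum_{t=0}^\ell|z|^{2t}\beta^\star\bC^{(t)}\beta+O(n^{-c})
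=1+\frac{\tau_i}{1-\tau_i}\bigl(1+\beta^\star\bC\beta\bigr)+O(n^{-c}).
\]
With $\phi=\sum_j\beta_j\phi_j$, the right side is $\Gamma+O(n^{-c})$. Also $\tilde\phi=\sqrt n\,\Phi\beta$, so $\langle\tilde\phi,y\rangle/\|\tilde\phi\|=\beta^\star\alpha=1+O(n^{-c})$. This proves the first claim.

Finally, $\1/\sqrt n=\Phi\beta'$ for a unit vector $\beta'$ supported on $\{j:\mu_j=d_w\}$. If $\mu_i\ne d_w$, then $\beta'$ is orthogonal to $\beta$, and $\langle\1,y\rangle/\sqrt n=\langle\beta',\alpha\rangle=O(n^{-c})$. This proves the second claim. \qed

\appendix

\section{Additional proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:sharp}}

Choose a layer $k$ with $|w^{(k)}|=\|w\|_\infty$, and write $q=q^{(k)}$. Since $d^{(k)}>0$, some entry $p^{(k)}_{i_1\dots i_q}$ is positive. Fix an even $m\ge\max(4,r)$. Consider cyclic chains of $m$ hyperedges of $\cE_k$ in which consecutive hyperedges share exactly one vertex and all other pairs are disjoint. Require the shared vertices to have types $i_1$ and $i_2$ alternately, and the other vertices of each hyperedge to have types $i_3,\dots,i_q$.

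There are $\Theta(n^{m(q-1)})$ such chains, and each is contained in $H$ with probability $\Theta(n^{-m(q-1)})$. By \eqref{eq:p1}, the conditional probability that no other hyperedge meets it is bounded below. The number $J$ of chains that are components of $G$ thus satisfies $\E J=\Theta(1)$. Distinct components share no hyperedge, so $\E J(J-1)=O(1)$. Hence $\mathbb P(J>0)\ge(\E J)^2/\E J^2$ is bounded below.

Such a component gives a diagonal block of $B$. In this block, the column $x\to e$ vanishes unless $x$ is a shared vertex. On the remaining $2m$ indices, the block is $w^{(k)}$ times a permutation matrix. It therefore has $2m>r$ eigenvalues of modulus $\|w\|_\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:weak}}

The real matrix $B$ has exactly one eigenvalue near $\mu_i$. This eigenvalue is therefore real, and $y$ can be taken real. Let $m_j$ be the average of $y$ over block $j$. By Theorem~\ref{thm:overlap} and Cauchy--Schwarz,
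\[
\frac1r\sum_jm_j=O(n^{-c}),\qquad \frac1r\sum_jm_j^2\ge\Gamma^{-1}-O(n^{-c}).
\]
A variance is at most a quarter of the squared range, so two blocks $j,j'$ satisfy $m_j-m_{j'}\ge2\Gamma^{-1/2}-O(n^{-c})$. Setting the entries with $|y(x)|>\Lambda$ to zero changes this difference by at most $\frac rn\|y\|^2/\Lambda=\Gamma^{-1/2}$. Match the labels $1,2$ with the blocks $j,j'$. Given $y$, the expected fraction of correct labels is then at least
\[
\frac1r+\frac{\Gamma^{-1/2}}{2r\Lambda}-O(n^{-c})=\frac1r+\frac1{2r^2\Gamma}-O(n^{-c}).
\]
The labels are independent given $y$, so Chebyshev's inequality completes the proof. \qed

\end{document}
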